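# Block-Normalized Gradient Methods: A Sharp Threshold for Optimization from Directions Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how much information survives when each block (layer) of a stochastic gradient is normalized. We study a favorable setting, in which the sampled losses are strongly convex, have condition number at most $\kappa$, and share a minimizer. The answer changes abruptly at

$$\kappa_*=2+\sqrt5+2\sqrt{2+\sqrt5}\approx 8.35 .$$

Below $\kappa_*$, we give an algorithm that finds the minimizer from polynomially many block-normalized gradients. Above $\kappa_*$, every algorithm needs a number of them that is exponential in the number of blocks, even to halve its distance to the minimizer. In particular, no step size rule, momentum or adaptive scaling built on the normalized blocks can help, whereas normalizing the gradient as a whole succeeds in $O(\kappa)$ steps. We also show that plain block-normalized descent diverges before the information is lost, and that for sign methods no fixed batch size removes the barrier.

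## 1 Introduction

Gradient magnitudes can differ greatly between the layers of a deep network. Yu, Huang, Lin, Salakhutdinov and Carbonell (2017) proposed to divide the stochastic gradient of each layer by its norm and pass the result to a standard optimizer, such as SGD with momentum, AdaGrad or Adam. They called this the block-normalized gradient (BNG) framework and reported improvements on several tasks.

Their convergence theorem concerns a variant whose step size multiplies the block norms back in. The normalized methods in their experiments discard these norms. Since the framework leaves the optimizer open, a natural question is whether *any* optimizer can work with what remains: **do block-normalized stochastic gradients carry enough information to find the minimizer efficiently?**

When the sampled losses have different minimizers, there is a simple obstruction. Rescaling individual losses moves the minimizer of their average and changes no direction. We therefore assume *interpolation*, meaning that all losses have the same minimizer. We also assume that each is smooth and strongly convex with condition number at most $\kappa$.

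In this setting, neither sampling nor block normalization is harmful alone. With one block, every normalized gradient makes an acute angle with the error. With one loss, BNG is a normalized steepest descent method. We show that together they produce an exponential barrier, and we locate exactly where it begins. The table summarizes the worst-case behavior with $d$ parameters and $B$ blocks.

| Condition number | Best method, i.i.d. losses | Plain BNG descent |
|---|---|---|
| $\kappa<3+2\sqrt2\approx5.83$ | $\mathrm{poly}(d)$ queries | converges linearly |
| $3+2\sqrt2<\kappa<\kappa_*$ | $\mathrm{poly}(d)$ queries | can diverge |
| $\kappa>\kappa_*\approx8.35$ | $e^{\Omega(B)}$ queries | can diverge |

The middle column is our main result. Its upper bound assumes neither symmetric noise nor that gradient signs are more often right than wrong. Its lower bound holds for all block sizes and all randomized algorithms.

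Section 2 reviews earlier work, Section 3 defines the model, Section 4 states the results, and Section 5 concludes. The appendix contains the algorithm and the proofs.

## 2 Related Work

Normalized gradient descent goes back to Nesterov (1984), and Hazan et al. (2015) analyzed a stochastic version with large mini-batches. The analyses of layer-wise methods by You et al. (2020) and of signSGD, the case $B=d$, by Bernstein et al. (2018) use batches that grow with the horizon. Safaryan and Richtárik (2021) allow small batches, provided each sign is correct with probability above $1/2$. They also describe the rescaling obstruction mentioned above.

Several negative results concern particular update rules. Sethares et al. (1988) showed that signed-regressor adaptive filters can be unstable. Perhaps the closest result to ours is that of Karimireddy et al. (2019), who give an interpolating least-squares problem with rank-one losses on which signSGD stalls for every step size sequence. Their remedy, error feedback, uses gradient magnitudes. Our lower bound applies to all algorithms that lack these magnitudes, and to well-conditioned losses. On the positive side, Yang et al. (2026) prove linear convergence of spectral descent under a conditioning assumption that tightens with the rank.

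Sign oracles have also been studied directly. Ramdas and Singh (2013) treat each coordinate line as a threshold learning problem, assuming that the noisy sign favors the true one. We borrow this viewpoint but cannot make that assumption. Karabag et al. (2021) obtain polynomial complexity from exact signs of directional derivatives. We know of no earlier threshold, or exponential lower bound, for block-normalized stochastic gradients under interpolation.

Our tools are classical. The upper bound combines exponential weights (Cesa-Bianchi and Lugosi, 2006) with a minimax step in the style of Blackwell (1956). The lower bound places the minimizer on a hypercube, as in Agarwal et al. (2012), and hides it by concentration, as Singer and Vondrák (2015) do for erroneous oracles. Our oracle is exact, which we arrange through the extension theorem of Wells (1973). Its finite version is familiar in optimization from Taylor et al. (2017).

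## 3 Algorithm Framework

We consider the problem

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E\,F(x,\xi),\qquad x=(x^1,\dots,x^B),\quad x^i\in\mathbb R^{d_i}.$$

For $\kappa>1$, let $\mathcal F_\kappa(x^*)$ be the class of $1$-strongly convex functions with $\kappa$-Lipschitz gradient and minimizer $x^*$. An *instance* is a distribution of losses $F(\cdot,\xi)\in\mathcal F_\kappa(x^*)$. Norms of vectors are Euclidean. Block normalization is the map

$$N(g)=\big(g^1/\|g^1\|,\dots,g^B/\|g^B\|\big),\qquad\text{with } 0/0=0 .$$

> **Algorithm 1: Generic direction-only method**
>
> For $t=1,2,\dots$:
> 1. Choose a query $x_t$ using the previous answers and internal randomness.
> 2. Receive $N(\nabla F(x_t,\xi_t))$ for a fresh independent sample $\xi_t$.

In lower bounds, the output counts as a query. The model includes SGDMNG, AdaGradNG, AdamNG and NG$_{\rm adap}$ of Yu et al., with any schedule and weight decay. It excludes clipping and the algorithm in their appendix, both of which use gradient norms.

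Put $m=(\kappa+1)/2$ and $r=(\kappa-1)/2$. A function $F$ is $1$-strongly convex and $\kappa$-smooth exactly when $F-\frac m2\|\cdot\|^2$ has an $r$-Lipschitz gradient. Hence, for $F\in\mathcal F_\kappa(x^*)$, $g=\nabla F(x)$ and $e=x-x^*$,

$$\Phi(g,e):=\langle g-e,\;g-\kappa e\rangle=\|g-me\|^2-r^2\|e\|^2\le0. \tag{1}$$

This settles the case $B=1$. By (1), the cosine between $g$ and $e$ is at least $2\sqrt\kappa/(\kappa+1)\ge\kappa^{-1/2}$. A normalized step of length $1/(2\sqrt\kappa)$ therefore lowers $\|e\|^2$ by at least $1/(4\kappa)$ while $\|e\|\ge1/2$. So $O(\kappa)$ steps take the distance from $1$ to below $1/2$.

## 4 Main Results

### 4.1 The Threshold for Direction-Only Methods

Define

$$\lambda=\kappa-\frac{(\kappa^2-1)^2}{8(\kappa^2+1)} .$$

With $s=\kappa+1/\kappa$, the condition $\lambda>0$ reads $s^2-8s-4<0$. Thus $\lambda>0$ for $1<\kappa<\kappa_*$, and $\lambda<0$ for $\kappa>\kappa_*$.

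**Theorem 1.** *Let $\kappa<\kappa_*$. For every partition, every instance with $\|x^*\|\le1$ and every $n\ge1$, Algorithm 2 in the appendix makes $nd$ queries and returns $\bar y$ with*

$$\mathbb E\|\bar y-x^*\|^2\le \frac{Cd^2}{\lambda}\sqrt{\frac{\log(2n+1)}{n}},$$

*where $C$ is an absolute constant. With restarts, it reaches distance $\varepsilon\le1/2$ with probability at least $1-\delta$ in $\tilde O\big(d^5\lambda^{-2}\delta^{-2}\log^3(1/\varepsilon)\big)$ queries.*

**Theorem 2.** *Let $\kappa>\kappa_*$. There is $c=c(\kappa)>0$ such that, for every partition and every direction-only method, some finitely supported instance with $\|x^*\|=1$ satisfies, for a given $T$,*

$$\Pr\big(\|x_t-x^*\|\ge\tfrac12\text{ for all }t\le T\big)\ge1-4Te^{-cB}.$$

The two theorems separate polynomial from superpolynomial complexity whenever $\log d=o(B)$.

The constant has a simple origin. Along one coordinate, signs reveal where a derivative vanishes but hide its slope, which lies in $[1,\kappa]$. Suppose the zero is at $\pm1$ with equal probability. The hidden slopes can make the derivative at the origin take the values $\kappa$ and $-1$, or the values $1$ and $-\kappa$. Over many coordinates, the gradient can thus have cosine

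$$\frac{\kappa-1}{\sqrt{2(\kappa^2+1)}}$$

with an arbitrary sign vector about which the answers say nothing. Inequality (1) requires a cosine of $2\sqrt\kappa/(\kappa+1)$ with the error. These two numbers agree at $\kappa_*$. Theorem 2 turns this observation into actual losses, and Theorem 1 shows that no other construction does better.

### 4.2 Mini-Batches

Theorem 1 applies to any batch size, since $\mathcal F_\kappa(x^*)$ is closed under averaging. Averaging independent draws can defeat the instance of Theorem 2. For sign methods, however, it can only postpone the barrier.

**Theorem 3.** *Let $B=d$, and let each answer be computed from the average of $b$ independent losses. Suppose $\kappa\ge C_0b$, where $C_0$ is a suitable absolute constant. For every method and every $T$, some instance with $\|x^*\|=1$ satisfies*

$$\Pr\big(\|x_t-x^*\|\ge\tfrac12\text{ for all }t\le T\big)\ge1-CTe^{-cd^{1/3}},$$

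*where $c,C>0$ depend only on $b$.*

### 4.3 Plain BNG Descent and Adversarial Losses

The following complement explains why Theorem 1 needs both a new algorithm and independent sampling. Plain BNG descent is the iteration $x_{t+1}=x_t-\eta_tN(\nabla F_t(x_t))$. Put $\gamma=1-2r^2/m^2$, which is positive exactly when $\kappa<3+2\sqrt2$.

**Proposition 4.**

*(a) Let $\kappa<3+2\sqrt2$ and $\|x_1-x^*\|\le1$. Set $R_t=(1-\gamma^2/\sqrt{5B})^{(t-1)/3}$ and $\eta_t=\gamma R_t/\sqrt{5B}$. For every sequence $F_t\in\mathcal F_\kappa(x^*)$, plain BNG descent satisfies $\|x_t-x^*\|\le B^{1/6}R_t$.*

*(b) Let $\kappa>3+2\sqrt2$. There are an instance with three quadratics on $\mathbb R^2\times\mathbb R$, a starting point, and constants $\nu,C>0$ with the following property. For any deterministic steps $0<\eta_t\le\bar\eta$, with probability at least $1-C\bar\eta$, plain BNG descent satisfies*

$$\|x_t-x^*\|\ge\tfrac12\Big(1+\nu\sum_{s<t}\eta_s\Big)\quad\text{for all }t .$$

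*(c) If an adversary may choose $F_t\in\mathcal F_\kappa(x^*)$ after seeing $x_t$, then the probability bound of Theorem 2 holds for every $\kappa>3+2\sqrt2$.*

## 5 Conclusion

In this paper, we determined the condition number at which block-normalized stochastic gradients stop being sufficient for efficient optimization under interpolation. Beyond $\kappa_*\approx8.35$, an efficient worst-case method needs more than fresh directions, such as block norms or repeated access to a sample.

These are worst-case statements and do not predict failure on a given network. We have not decided the endpoint $\kappa=\kappa_*$ or optimized the power of $d$, and Theorem 1 counts only queries. Theorem 3 covers only scalar blocks, and the exact threshold for batch size $b\ge2$ remains open.

## Appendix

### A. The Algorithm and Proof of Theorem 1

The algorithm uses only coordinate signs, which $N$ preserves for every partition. In this section $\kappa<\kappa_*$, and $C$ denotes absolute constants.

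For $F\in\mathcal F_\kappa(x^*)$ and $y\in[-1,1]^d$, let $\zeta_j(F,y)$ be the unique zero of

$$u\mapsto\partial_jF(y_1,\dots,y_{j-1},u,y_{j+1},\dots,y_d).$$

This zero does not depend on $y_j$. The function has slopes in $[1,\kappa]$, so

$$\partial_jF(y)=h_j\,(y_j-\zeta_j)\quad\text{for some }h_j\in[1,\kappa].$$

Since $\|\nabla F(y)\|\le2\kappa\sqrt d$, we have $|\zeta_j|\le M:=18\sqrt d$.

For scalars $y,z,\zeta$, we score a candidate value $z$ for a coordinate of $x^*$ by

$$\ell(y,z,\zeta)=\min_{1\le h\le\kappa}\big[h(y-\zeta)-(y-z)\big]\big[h(y-\zeta)-\kappa(y-z)\big]-\lambda(y-z)^2 .$$

By (1), the true coordinates have a low total score:

$$\sum_{j=1}^d\ell\big(y_j,x_j^*,\zeta_j(F,y)\big)\le-\lambda\|y-x^*\|^2. \tag{2}$$

The next lemma finds a point at which no candidate has negative expected score.

**Lemma 5.** *For every bounded random variable $\zeta$, there is $y\in[-1,1]$ with $\mathbb E\,\ell(y,z,\zeta)\ge0$ for all $z\in[-1,1]$.*

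*Proof.* Let $U_-$ be the set of $y\in[-1,1]$ for which $\mathbb E\,\ell(y,z,\zeta)<0$ for some $z\in[-1,y)$. Define $U_+$ in the same way with $z\in(y,1]$. Since $\ell(y,y,\zeta)\ge0$, any $y$ outside both sets will do. Both sets are relatively open, and neither is the whole interval. By connectedness, it suffices to show that they are disjoint.

Suppose $\mathbb E\,\ell(y,z,\zeta)<0$. Put $e=y-z$, and let $g=h(y-\zeta)$ with the minimizing $h$. Then

$$(\kappa+1)\,e\,\mathbb Eg>\mathbb Eg^2+(\kappa-\lambda)e^2\ge2\sqrt{\kappa-\lambda}\,|e|\,\|g\|_{L^2}.$$

So $g\ne0$, and its angle in $L^2$ with the constant $\operatorname{sign}(e)$ is less than $\theta$, where

$$\cos\theta=\frac{2\sqrt{\kappa-\lambda}}{\kappa+1}=\frac{\kappa-1}{\sqrt{2(\kappa^2+1)}} .$$

If $y\in U_-\cap U_+$, we obtain $g=h(y-\zeta)$ and $g'=h'(y-\zeta)$ at angles less than $\theta$ from $1$ and $-1$, respectively. Their mutual angle exceeds $\pi-2\theta$, so its cosine is less than $1-2\cos^2\theta=2\kappa/(\kappa^2+1)$.

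On the other hand, $h,h'\in[1,\kappa]$ gives $(g'-\kappa g)(\kappa g'-g)\le0$ pointwise. As in the proof of the Kantorovich inequality,

$$(\kappa^2+1)\,\mathbb E[gg']\ge\kappa\,(\mathbb Eg^2+\mathbb Eg'^2)\ge2\kappa\,\|g\|_{L^2}\|g'\|_{L^2}.$$

This is a contradiction. ∎

Let $Z=\{k/n:k\in\mathbb Z,\ |k|\le n\}$, and let $\pi$ be a distribution on $Z$. Consider the zero-sum game on $[-1,1]\times[-M,M]$ with continuous payoff $\sum_z\pi(z)\ell(y,z,\zeta)$. By Lemma 5, the player choosing $y$ has a reply with nonnegative payoff to every mixed strategy. The minimax theorem gives a distribution $P_\pi$ on $[-1,1]$, chosen measurably in $\pi$, such that

$$\mathbb E_{y\sim P_\pi}\sum_{z\in Z}\pi(z)\,\ell(y,z,\zeta)\ge0\quad\text{for every }\zeta\in[-M,M]. \tag{3}$$

We next estimate scores from a single sign. On these ranges, $|\ell|\le Cd$, and $\ell$ is $C\sqrt d$-Lipschitz in $z$ and $\zeta$, being a minimum of such functions. For $u$ uniform on $[-M,M]$ and $s=\operatorname{sign}(u-\zeta)$, put

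$$\hat\ell(z)=\tfrac12\big[\ell(y,z,M)+\ell(y,z,-M)\big]-M\,s\,\partial_\zeta\ell(y,z,u). \tag{4}$$

The derivative exists almost surely. Splitting the integral over $u$ at $\zeta$ gives $\mathbb E_u\hat\ell(z)=\ell(y,z,\zeta)$. Moreover, $|\hat\ell|\le K:=Cd$.

> **Algorithm 2: Exponential weights over candidate coordinates**
>
> Let $\pi_{1,j}$ be uniform on $Z$ for each $j$, and set $\eta=K^{-1}\sqrt{2\log|Z|/n}$.
>
> For $k=1,\dots,n$:
> 1. Draw $y_{k,j}\sim P_{\pi_{k,j}}$ independently for $j=1,\dots,d$.
> 2. For each $j$, draw a fresh $u$ uniformly from $[-M,M]$ and query $y_k$ with its $j$th coordinate replaced by $u$. Let $s$ be the sign of the $j$th coordinate of the answer. Form $\hat\ell_{k,j}$ by (4) with $y=y_{k,j}$.
> 3. Set $\pi_{k+1,j}(z)\propto\pi_{k,j}(z)\exp(-\eta\,\hat\ell_{k,j}(z))$.
>
> Return $\bar y=\frac1n\sum_ky_k$.

**Proof of Theorem 1.** Let $F_{k,j}$ be the loss sampled for query $(k,j)$. The observed sign is $\operatorname{sign}(u-\zeta_{k,j})$, where $\zeta_{k,j}=\zeta_j(F_{k,j},y_k)$. This zero depends only on $F_{k,j}$ and the other coordinates of $y_k$. Given the previous rounds, it is therefore independent of $y_{k,j}$. Unbiasedness and (3) yield

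$$\mathbb E\langle\pi_{k,j},\hat\ell_{k,j}\rangle\ge0 .$$

For any losses in $[-K,K]$, exponential weights satisfies (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2)

$$\sum_k\langle\pi_{k,j},\hat\ell_{k,j}\rangle-\sum_k\hat\ell_{k,j}(z)\le K\sqrt{2n\log|Z|}\quad\text{for all }z\in Z.$$

Take $z$ within $1/n$ of $x_j^*$, and take expectations. With $F$ an independent draw from the instance,

$$-\sum_k\mathbb E\,\ell\big(y_{k,j},x_j^*,\zeta_j(F,y_k)\big)\le K\sqrt{2n\log|Z|}+C\sqrt d .$$

The same $F$ may be used for every $j$, because each $(F_{k,j},y_k)$ has the law of $(F,y_k)$. Summing over $j$ and applying (2) gives

$$\lambda\sum_k\mathbb E\|y_k-x^*\|^2\le Cd^2\sqrt{n\log(2n+1)} .$$

Jensen's inequality proves the first claim.

For the second, let $J=\lceil\log_2(1/\varepsilon)\rceil$. By Markov's inequality, $n=\tilde O(d^4J^2/(\lambda\delta)^2)$ gives $\|\bar y-x^*\|\le1/2$ except with probability $\delta/J$. The losses $x\mapsto4F(\bar y+x/2)$ then satisfy the hypotheses again. Repeat this $J$ times. ∎

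### B. Proof of Theorem 2

We use the following theorem of Wells (1973); see also Azagra et al. (2018). Let $S\subset\mathbb R^d$ be closed, with prescribed values $H(x)$ and gradients $h(x)$ for $x\in S$. These data extend to a function on $\mathbb R^d$ with $r$-Lipschitz gradient if and only if, for all $x,y\in S$,

$$\Big|H(x)-H(y)-\tfrac12\langle h(x)+h(y),x-y\rangle\Big|\le\frac r4\|x-y\|^2-\frac1{4r}\|h(x)-h(y)\|^2 .$$

It allows us to move the minimizer of a function while keeping many of its gradients.

**Lemma 6.** *Let $G$ be $1$-strongly convex and $\kappa$-smooth, and fix $x^*\in\mathbb R^d$ and $\varphi\in\mathbb R$. Write $g=\nabla G(x)$ and $e=x-x^*$. There is $F\in\mathcal F_\kappa(x^*)$ such that $\nabla F(x)=\nabla G(x)$ at every $x$ satisfying*

$$\big|G(x)-\varphi-\tfrac12\langle g,e\rangle\big|\le-\frac{\Phi(g,e)}{4r}. \tag{5}$$

*Proof.* Let $\Omega$ be the closed set defined by (5). On $\Omega$, prescribe the values and gradients of $G-\frac m2\|\cdot-x^*\|^2$. At $x^*$, prescribe the value $\varphi$ and gradient $0$. If $x^*\in\Omega$, then (5) forces these prescriptions to agree.

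Wells' condition holds for pairs in $\Omega$, since their data come from a function with $r$-Lipschitz gradient. For a pair $(x,x^*)$, it is exactly (5). Extend the data and add back $\frac m2\|\cdot-x^*\|^2$. ∎

Fix a unit vector $v^i$ in each block and a number $a>0$. Let $\sigma$ be uniform on $\{\pm1\}^B$, and set $x^{*i}=a\sigma_iv^i$. The samples $\xi_t$ are i.i.d. and independent of $\sigma$, and the losses may depend on both.

**Lemma 7.** *Suppose there are decoy answers $A(x,\omega)$, where $\omega$ is a function of $(\sigma,\xi)$ that is independent of $\sigma$. Suppose that, for each fixed $x$, the true and decoy answers differ with probability at most $p_0$ over $(\sigma,\xi)$. Then, for every method and every $T$, some $\sigma$ satisfies*

$$\Pr\big(\|x_t-x^*\|\ge\tfrac12\|x^*\|\text{ for all }t\le T\big)\ge1-T(p_0+e^{-B/8}).$$

*Proof.* Run the method on the decoy answers. In this run, $x_t$ is independent of $(\sigma,\xi_t)$. Except with probability $Tp_0$, all $T$ answers equal the true ones, and then the true and decoy runs coincide.

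For fixed $x$, the events $\sigma_i\langle x^i,v^i\rangle\le0$ are independent and each has probability at least $1/2$. Each implies $\|x^i-x^{*i}\|\ge a$. By Hoeffding's inequality, at least $B/4$ of them occur except with probability $e^{-B/8}$. Take a union bound in the decoy run, and fix $\sigma$ by averaging. ∎

The map $F\mapsto\rho^{-2}F(\rho\,\cdot)$ preserves strong convexity and smoothness constants. We may therefore work at any scale and normalize to $\|x^*\|=1$ afterwards.

**Proof of Theorem 2.** For $s=\pm1$ and slopes $h_\pm$, define $q_s=(sh_s-a)(sh_s-\kappa a)$. At $h_+=\kappa$ and $h_-=1$,

$$q_++q_-=2\kappa a^2-(\kappa^2-1)a+\kappa^2+1 .$$

Since $\kappa>\kappa_*$, this is negative at $a=(\kappa^2-1)/(4\kappa)$. Fix this $a$. By continuity, we can choose $h_\pm\in(1,\kappa)$ and $\epsilon>0$ with

$$q_++q_-\le-4\epsilon,\qquad (h_\pm-1)(h_\pm-\kappa)\le-\epsilon .$$

Let $\xi$ be uniform on $\{\pm1\}^B$, put $s_i=\sigma_i\xi_i$, and define

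$$G(x)=\frac12\sum_{i=1}^Bh_{s_i}\|x^i-\xi_iv^i\|^2,\qquad \varphi=\frac12\sum_{i=1}^Bh_{s_i}(1-as_i).$$

Let $F(\cdot,\xi)\in\mathcal F_\kappa(x^*)$ be given by Lemma 6. For each $\sigma$, this defines an instance with at most $2^B$ losses.

We take $N(\nabla G(x))$ as the decoy answer. Normalization removes the slopes $h_{s_i}$, so this answer depends only on $x$ and $\omega=\xi$.

It remains to verify (5) with high probability at a fixed $x$. Put $p_i=\langle x^i,v^i\rangle$. We have

$$g^i=h_{s_i}(x^i-s_i\sigma_iv^i),\qquad e^i=x^i-a\sigma_iv^i .$$

Expanding gives constants $\alpha_\pm,\beta_\pm$, depending only on $\kappa$, such that

$$\Phi(g,e)=\sum_i(h_{s_i}-1)(h_{s_i}-\kappa)\|x^i\|^2+\sum_i\alpha_{s_i}\sigma_ip_i+\sum_iq_{s_i},$$

$$G(x)-\varphi-\tfrac12\langle g,e\rangle=\sum_i\beta_{s_i}\sigma_ip_i .$$

Thus (5) follows from the three inequalities

$$\sum_iq_{s_i}\le-\epsilon B,\qquad \sum_i(\alpha_{s_i}\pm4r\beta_{s_i})\,\sigma_ip_i\le\epsilon\,(\|x\|^2+B).$$

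The vectors $s$ and $\sigma$ are independent and uniform. By Hoeffding's inequality, the first inequality fails with probability at most $e^{-cB}$.

Given $s$, the left sides of the other two are Rademacher sums whose squared coefficients total at most $C(\kappa)\|x\|^2$. Their right side is at least $2\epsilon\sqrt B\,\|x\|$. So each also fails with probability at most $e^{-cB}$, uniformly in $x$. Lemma 7 with $p_0=3e^{-cB}$ and $c\le1/8$ completes the proof. ∎

### C. Proof of Theorem 3

Let $W=b(2\Gamma-\Gamma')$, where $\Gamma,\Gamma'$ are independent Gamma variables of shape $1/b$ and scale $1$. Then $\mathbb EW=1$ and $\operatorname{Var}W=5b$. The average $\bar W$ of $b$ copies has density $\frac13e^{w}$ for $w<0$ and $\frac13e^{-w/2}$ for $w>0$. Its distribution function $D$ therefore satisfies $D'=\min\{D,(1-D)/2\}$.

The standard Laplace distribution function $\Lambda$ satisfies $\Lambda'=\min\{\Lambda,1-\Lambda\}$. Put $\psi=D^{-1}\circ\Lambda$. Then $1\le\psi'\le2$, $\psi(0)=2\log(4/3)$, and $\psi^{-1}(\bar W)$ is symmetric.

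Let $\xi=(W_1,\dots,W_d)$ consist of independent copies of $W$. Set $a=1/100$, $x^*=a\sigma$, $\varphi=-ad/2$ and

$$G(x)=4\sum_{j=1}^d\int_0^{\sigma_jx_j}\big(\psi(u)-W_j\big)\,du .$$

This function is $4$-strongly convex and $8$-smooth. Take $F(\cdot,\xi)$ from Lemma 6. The choice can be made measurable, since the class with $F(x^*)=0$ is compact and the admissible pairs $(\xi,F)$ form a Borel set with nonempty compact sections.

The gradient signs of an average of $b$ copies of $G$ are $\operatorname{sign}(x_j-\omega_j)$, where $\omega_j=\sigma_j\psi^{-1}(\bar W_j)$. By symmetry, $\omega$ is independent of $\sigma$. These signs are the decoy answers.

Put $X_j=4(\psi(0)-W_j)$, so that $g_0=\nabla G(0)$ has coordinates $\sigma_jX_j$. The $X_j$ have exponential tails, mean below $-1.6$ and second moment at most $83b$. Truncation at $d^{1/3}$ and Bernstein's inequality show that, except with probability $Ce^{-cd^{1/3}}$,

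$$\max_j|X_j|\le d^{1/3},\qquad\langle g_0,x^*\rangle\le-ad,\qquad\|g_0\|^2\le100bd .$$

These events depend only on $\xi$. Given them, Hoeffding's inequality in $\sigma$ shows that, for fixed $x$ and with a failure probability of the same form,

$$\langle g_0,x\rangle\ge-\tfrac12\|x\|^2-ad/4 .$$

Assume that all four bounds hold. Condition (5) is equivalent to

$$\min\big\{G(x)-\varphi,\ \langle g,e\rangle-G(x)+\varphi\big\}\ge\frac12\|e\|^2+\frac{\|g-e\|^2}{2(\kappa-1)} .$$

We have $\frac12\|e\|^2\le\|x\|^2+a^2d$ and $\|g-e\|\le11\sqrt{bd}+7\|x\|$. For $C_0$ large, the right side is thus at most $\frac32\|x\|^2+2a^2d$. Strong convexity and smoothness of $G$, with $G(0)=0$, give

$$G(x)-\varphi\ge\langle g_0,x\rangle+2\|x\|^2+\frac{ad}2\ge\frac32\|x\|^2+\frac{ad}4,$$

$$\langle g,e\rangle-G(x)+\varphi\ge2\|x\|^2+ad-8a\sqrt d\,\|x\|-\frac{ad}2\ge\frac32\|x\|^2+\frac{ad}2-32a^2d .$$

Both bounds suffice when $a=1/100$. A union bound over the batch and Lemma 7 finish the proof. ∎

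### D. Proof of Proposition 4

**(a)** For vectors $u,v$ in a single block,

$$\|u\|\,\langle u,N(v)\rangle\ge\|u\|^2-2\|u-v\|^2 .$$

If $\langle u,v\rangle\le0$, this follows from $\|u-v\|\ge\|u\|$. Otherwise their cosine $c\in(0,1]$ satisfies $\|u-v\|^2\ge(1-c^2)\|u\|^2$ and $c\ge2c^2-1$. Taking $u=e^i$ and $v=g^i/m$, and summing with (1), we get

$$\sum_i\|e^i\|\,\langle e^i,N(g^i)\rangle\ge\gamma\|e\|^2 .$$

Let $V_t=\sum_i\|e_t^i\|^3$, where $e_t=x_t-x^*$. The Hessian of $\|u\|^3$ has norm $6\|u\|$. Taylor's formula, the AM–GM inequality and $\|e_t\|^2\ge V_t^{2/3}$ give

$$\begin{aligned}V_{t+1}&\le V_t-3\gamma\eta_t\|e_t\|^2+3\eta_t^2\sqrt B\,\|e_t\|+B\eta_t^3\\&\le V_t-\tfrac32\gamma\eta_tV_t^{2/3}+\frac{5B}{2\gamma}\eta_t^3 .\end{aligned}$$

We finish with the usual induction for geometric steps (cf. Goffin, 1977). The last expression is convex in $V_t$. On $[0,R_t^3]$ it is largest at $R_t^3$, where it equals $R_{t+1}^3$. Hence $V_t\le R_t^3$ for all $t$, and Hölder's inequality gives $\|e_t\|\le B^{1/6}R_t$.

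**(b)** Let the blocks be $(u,z)$ and $w$, and define

$$F_\pm=\tfrac32u^2-(1+\epsilon)uw+\tfrac12w^2+z^2\pm\epsilon zw,$$

$$F_0=\tfrac12u^2-(1+\epsilon)uw+\tfrac32w^2+z^2 .$$

At $\epsilon=0$ the Hessians have eigenvalues $2$ and $2\pm\sqrt2$, and so have condition number $3+2\sqrt2$. For small $\epsilon>0$, positive multiples of these functions lie in $\mathcal F_\kappa(0)$.

Let $\tan\phi=\epsilon/(2-\epsilon)$ and $p=2/(3+\cos\phi)$. Sample $F_+,F_-,F_0$ with probabilities $p/2,p/2,1-p$. At $x_1=(1,0,1)$, their normalized gradients are $(\cos\phi,\pm\sin\phi,-1)$ and $(-1,0,1)$. The mean update direction is $\nu(1,0,1)$, where $\nu=2p-1>0$.

Put $y=(u-w,z)$. The mean normalized first block is a smooth function of $y/w$ near $0$. Its Jacobian at $0$ is

$$\frac{p}{\sqrt{(2-\epsilon)^2+\epsilon^2}}\operatorname{diag}(3\sin^2\phi,\,2\cos^2\phi)+\frac{1-p}{\epsilon}\operatorname{diag}(0,2)\succ0 .$$

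The signs in the second block are locally constant. Hence there is $\delta\in(0,1)$ such that, whenever $w_t>0$ and $\|y_t\|\le\delta w_t$, the conditional expectations satisfy

$$\langle y_t,\mathbb E_t[y_{t+1}-y_t]\rangle\le0,\qquad\mathbb E_t[w_{t+1}-w_t]=\nu\eta_t .$$

Set $S_t=1+\nu\sum_{s<t}\eta_s$ and $D_t=\big(\|y_t\|^2+(w_t-S_t)^2\big)/S_t^2$. While $D_t<\delta^2/4$, we have $w_t\ge S_t/2$ and $\|y_t\|\le\delta w_t$. The increments of $y_t$ and $w_t$ have norms at most $2\eta_t$ and $\eta_t$, so

$$\mathbb E_tD_{t+1}\le D_t+\frac{5\eta_t^2}{S_{t+1}^2},\qquad\sum_t\frac{\eta_t^2}{S_{t+1}^2}\le\frac{\bar\eta}{\nu}\sum_t\Big(\frac1{S_t}-\frac1{S_{t+1}}\Big)\le\frac{\bar\eta}\nu .$$

Since $D_1=0$, optional stopping shows that $D_t$ ever reaches $\delta^2/4$ with probability at most $20\bar\eta/(\nu\delta^2)$. Otherwise $\|x_t\|\ge S_t/2$ for all $t$.

**(c)** Use the setting of Lemma 7 with $a=1$. Its proof also applies when the loss depends on the query. For a query $x$, let $p^i$ be the longer of $x^i\pm v^i$, with ties broken by a fixed rule. The decoy answer is $N(p)$.

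Let $s_i=1$ if $e^i=p^i$, and $s_i=-1$ otherwise. These signs are independent and uniform. Put $w_i=\min\{\|p^i\|^2,4\}\in[1,4]$ and $\rho=r/m$. Since $\gamma<0$, Hoeffding's inequality gives $\sum_is_iw_i>\gamma\sum_iw_i$ except with probability $e^{-\gamma^2B/8}$. This inequality is equivalent to

$$(1-\rho^2)\sum_{s_i=-1}w_i<\rho^2\sum_{s_i=1}w_i . \tag{6}$$

Let $\Delta=\sum_i\inf_{\tau>0}\|e^i-\tau p^i\|^2$. A term of this sum is $0$ if $s_i=1$. If $s_i=-1$, taking $\tau\to0$ or $\tau=1$ bounds it by $\min\{\|e^i\|^2,4\}\le w_i$. Therefore

$$\Delta\le\sum_{s_i=-1}w_i,\qquad\|e\|^2\ge\Delta+\sum_{s_i=1}w_i ,$$

and (6) implies $\Delta<\rho^2\|e\|^2$.

We can thus choose $g^i=m\tau_ip^i$ with $\tau_i>0$ and $\|g-me\|\le r\|e\|$. Some symmetric matrix $E$ with operator norm at most $r$, a multiple of a reflection or of the identity, maps $e$ to $g-me$. The quadratic with minimizer $x^*$ and Hessian $mI+E$ lies in $\mathcal F_\kappa(x^*)$ and gives the decoy answer at $x$. The adversary plays it when (6) holds, and plays any admissible loss otherwise. Lemma 7 completes the proof. ∎
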